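# GENERIC LIPSCHITZ STABILITY FOR STOCHASTIC PROGRAMS WITH COMPLETE RECOURSE

Claude

*Autonomous unpublished manuscript*

We study two-stage programs with complete linear recourse and right-hand side $z=B\xi$ when the law of $\xi$ is changed. For fixed data, optimal solutions are in general only Hölder continuous in the $L_p$-Wasserstein metrics, $p<\infty$, even under strong convexity. Suppose instead that $B$ carries a Gaussian perturbation independent of the change of law, and that three components of $\xi$ have a bounded joint density. We prove that the expected uniform error in the gradient of the expected recourse is then at most a constant times the $L_2$-Wasserstein distance. Under strong convexity, optimal tenders obey a Lipschitz bound with probability close to one. The $L_p$ version of the estimate holds for all bounded densities on $\mathbb R^d$ if and only if $d\ge3$ and $p>d/(d-1)$. For $p=1$ and $d\ge2$ the exact exponent is $d/(d+1)$. With at least three rows and for almost every recourse matrix, a bounded density of $z$ makes the expected recourse twice continuously differentiable. An almost everywhere positive density makes it locally strongly convex, given strict dual feasibility. The Lipschitz estimate extends to strongly convex, stagewise independent multistage models with bounded tenders, and to optimal values for rational mixed-integer recourse with bounded support.

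*Key words.* Stochastic programs with recourse, quantitative stability, Wasserstein metric, strong convexity, smoothed analysis, Besicovitch sets.

**1. Introduction.** This paper takes up the stability analysis of Römisch and Schultz [15] for the problem

$$P(\mu)\qquad \min\{g(x)+Q_\mu(Ax):x\in C\},\quad\text{where}\tag{1.1}$$

$$Q_\mu(\chi)=\int_{\mathbb R^s}h(z-\chi)\,\mu(dz),\tag{1.2}$$

$$h(v)=\min\{q^Ty:Wy=v,\ y\ge0\}.\tag{1.3}$$

Here $g:\mathbb R^m\to\mathbb R$ is convex, $C\subset\mathbb R^m$ is nonempty, closed and convex, and $A,W$ are matrices with $s$ rows. The solution set is denoted by $\psi(\mu)$, and the points of $A\psi(\mu)$ are the optimal tenders. The standing assumptions are:

(A1) The columns of $W$ positively span $\mathbb R^s$.

(A2) $D:=\{u:W^Tu\le q\}$ is nonempty.

(A3) All measures considered have finite first moments.

Then $D$ is a polytope, $h$ is its support function, and $Q_\mu$ is convex and Lipschitzian.

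We write the right-hand side as $z=B\xi$, where $B$ is an $s\times d$ matrix and $\xi$ has law $\lambda$ on $\mathbb R^d$. Replacing $\lambda$ by another law $\lambda'$ turns $\mu$ into a measure $\nu$. The change is measured by

$$\mathbf W_p(\lambda,\lambda')=\min_\pi\Big(\int\|\xi-\xi'\|^p\,d\pi\Big)^{1/p},\qquad 1\le p<\infty,$$

where $\pi$ runs through the couplings of $\lambda$ and $\lambda'$.

It is proved in [15] that optimal tenders are Hölder continuous with exponent $1/2$ in $\mathbf W_1$ if $Q_\mu$ is strongly convex, and that this exponent cannot be raised. The same exponent is obtained for risk-averse models in [4]. Lipschitz estimates are known in distances of Kolmogorov–Smirnov type [16], [19]. For bounded marginal densities they yield the exponent $p/(p+1)$ in $\mathbf W_p$, and no more (cf. [1] and Remark 2.9).

The examples behind these limits push a thin layer of mass across a kink of $h$, so they depend on where the kinks are. The usual perturbations do not:

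- quantization and scenario reduction make a Wasserstein distance small without reference to $W$ or $B$ [6], [14];
- statistical estimates of $\lambda$ are computed from observations of $\xi$ alone.

We therefore ask which rate holds when $\lambda'$ is arbitrary but the data are in general position relative to it. In the manner of smoothed analysis [20], we put

$$B=B_0+\sigma G,\tag{1.4}$$

where $B_0$ is arbitrary, $\sigma>0$, and $G$ has independent standard normal entries. The laws $\lambda,\lambda'$ do not depend on $G$. We impose no regularity on $\lambda'$, and of $\lambda$ we require:

(F$_\alpha$) There is $\rho>0$ such that every ball of radius $r$ has $\lambda$-measure at most $(r/\rho)^\alpha$.

This holds with $\alpha=k$ whenever some $k$ components of $\xi$ have a bounded joint density. Neither $\lambda$ nor $\mu$ has to be absolutely continuous.

The main result, Theorem 2.5, bounds the expected Lipschitz constant of $Q_\mu-Q_\nu$ by a multiple of $\mathbf W_p(\lambda,\lambda')$ when $\alpha>2$ and $p>\alpha/(\alpha-1)$. Thus three continuously distributed factors with bounded density give Lipschitz stability in $\mathbf W_2$. Under strong convexity the bound passes to optimal tenders, simultaneously for all $g,A,C$. For $p=1$ and $\alpha\ge2$, the exponent $1/2$ becomes $\alpha/(\alpha+1)$. One may randomize $W$ instead of $B$. If $\lambda$ is rotation invariant, one may keep the problem fixed and rotate the scenarios at random. The rest of §2 shows that the exponents and the restrictions on $p$ and $d$ are sharp. Our constants are proportional to the number of edge directions of $D$, which can be exponential in $s$.

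In §3 we turn to the other subject of [15], smoothness and strong convexity of $Q_\mu$. The conditions in [15], [17] involve Lipschitzian distribution functions or densities bounded away from zero. Results for quasi-concave and singular normal laws are in [9], and generic smoothness properties for normal laws appear in [8]. We show that (F$_\alpha$) alone gives Hölder smoothness of every order below $1+\alpha/2$ for almost all $B$. We also show that for $s\ge3$ and almost all $W$, the lower bound on the density can be replaced by positivity almost everywhere. Multistage and mixed-integer models are treated in §4.

Our main tool is the Fourier method for projections in almost every direction; see Falconer [7], Oberlin and Stein [12], Peres and Schlag [13], and the books [3], [11]. Lemma 2.3 and the case $s=1$ of Theorem 3.1 are variants of estimates from that theory. The estimate for couplings in Proposition 2.4 and its consequences for stochastic programs appear to be new.

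**2. Stability analysis.** Let $\Delta(\mu,\nu)$ be the least Lipschitz constant of $Q_\mu-Q_\nu$ on $\mathbb R^s$, that is, the essential supremum of $\|\nabla Q_\mu-\nabla Q_\nu\|$. For a coupling $\pi$, a finite measure $\theta$ on $\mathbb R^d$ and $\omega\in\mathbb R^d$, define

$$\Gamma_\pi(\omega)=\sup_t\ \pi\{\min(\omega^T\xi,\omega^T\xi')\le t\le\max(\omega^T\xi,\omega^T\xi')\},$$

$$S(\theta,\omega,r)=\sup_t\ \theta\{|\omega^T\xi-t|\le r\},\qquad S^*(\theta,\omega)=\sup_{r>0}\frac{S(\theta,\omega,r)}{r}.$$

So $\Gamma_\pi(\omega)$ is the largest mass carried across a hyperplane with normal $\omega$. It does not change when $\omega$ is rescaled. All three quantities are countable suprema of upper semicontinuous functions of $\omega$, hence measurable.

The first lemma is stated for general $h$ in view of §4. The *cells* of a finite family of hyperplanes are the components of the complement of their union.

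LEMMA 2.1. *Let $h$ in (1.2) be convex, Lipschitzian, and differentiable outside $N$ affine hyperplanes with unit normals $a_1,\dots,a_N$. Suppose that $\nabla h$ is $L_1$-Lipschitzian on each cell and that any two values of $\nabla h$ differ by at most $L_0$. Then, for every coupling $\pi$,*

$$\Delta(\mu,\nu)\le L_1\|B\|\int\|\xi-\xi'\|\,d\pi+L_0\sum_{j:\,B^Ta_j\ne0}\Gamma_\pi(B^Ta_j).\tag{2.1}$$

*Moreover, $\nabla Q_\mu$ exists everywhere and has the Lipschitz constant*

$$L_1+L_0\sum_jS^*(\lambda,B^Ta_j)\tag{2.2}$$

*whenever this number is finite. The last assertion also holds if $\lambda$ has mass less than one.*

PROOF. By Fubini's theorem, for almost every $\chi$ the points $B\xi-\chi$ and $B\xi'-\chi$ avoid the hyperplanes $\pi$-almost surely. For such $\chi$,

$$\nabla Q_\nu(\chi)-\nabla Q_\mu(\chi)=\int[\nabla h(B\xi-\chi)-\nabla h(B\xi'-\chi)]\,d\pi.$$

If the two points lie in one cell, the integrand has norm at most $L_1\|B\|\|\xi-\xi'\|$. Otherwise they are strictly separated by a hyperplane $\{a_j^Tv=c_j\}$. In that case $B^Ta_j\neq0$, and the level $c_j+a_j^T\chi$ lies between $a_j^TB\xi$ and $a_j^TB\xi'$. This gives (2.1).

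Apply the same argument to $B\xi-\chi$ and $B\xi-\tilde\chi$. Separation now implies $|a_j^TB\xi-c_j-a_j^T\chi|\le\|\chi-\tilde\chi\|$. Hence $\nabla Q_\mu$ has the Lipschitz constant (2.2) on a set of full measure. Since $Q_\mu$ is Lipschitzian, the continuous extension is its gradient everywhere. $\square$

For the function (1.3) we take the hyperplanes through $0$ orthogonal to the edges of $D$. Then $L_1=0$, $L_0=\operatorname{diam}D$, and $N$ is the number of edge directions. Each of these hyperplanes is spanned by $s-1$ columns of $W$.

As in [15], $Q$ is *strongly convex with constant $\kappa>0$* on a convex set if $Q-\kappa\|\cdot\|^2$ is convex there. The passage from $\Delta$ to solutions goes back to [16], [19]. We include the form needed here.

PROPOSITION 2.2. *Let $\psi(\mu)$ be bounded and $x_*\in\psi(\mu)$. Let $Q_\mu$ be strongly convex with constant $\kappa$ on the closed ball of radius $\varepsilon$ about $Ax_*$, and let $\Delta:=\Delta(\mu,\nu)<\kappa\varepsilon$. Then $\psi(\nu)\ne\emptyset$. Every $x\in\psi(\nu)$ satisfies $\|Ax-Ax_*\|\le\Delta/\kappa$ and is $\Delta^2/\kappa$-optimal for $P(\mu)$. If $g$ is linear and $C$ is polyhedral, the Hausdorff distance satisfies $d_H(\psi(\mu),\psi(\nu))\le\hat L\Delta/\kappa$, where $\hat L$ depends only on $g,A,C$.*

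PROOF. Write $f_\mu$ for the objective of $P(\mu)$. Apply strong convexity at $x_*+t(x-x_*)$, use the optimality of $x_*$, and let $t\downarrow0$. This gives

$$f_\mu(x)-f_\mu(x_*)\ge\kappa\|Ax-Ax_*\|^2\qquad(x\in C,\ \|Ax-Ax_*\|\le\varepsilon).$$

On the closed convex set $X=\{x\in C:f_\nu(x)\le f_\nu(x_*)\}$ we have

$$f_\mu(x)-f_\mu(x_*)\le\Delta\|Ax-Ax_*\|.$$

So $X$ contains $x_*$ but no point with $\Delta/\kappa<\|Ax-Ax_*\|\le\varepsilon$. By convexity, all its points satisfy $\|Ax-Ax_*\|\le\Delta/\kappa$, and they are $\Delta^2/\kappa$-optimal for $P(\mu)$. Since $\psi(\mu)$ is bounded, so are the level sets of $f_\mu$ on $C$. Hence $X$ is compact and $\emptyset\ne\psi(\nu)\subset X$.

Taking $\nu=\mu$ shows that $A\psi(\mu)=\{Ax_*\}$. In the linear case, $\psi(\nu)$ is the union of the sets $\operatorname{argmin}\{g(x):x\in C,\ Ax=\chi\}$ over $\chi\in A\psi(\nu)$. Solution sets of a linear program, where nonempty, are Hausdorff Lipschitzian in the right-hand side [10]. The last assertion follows. $\square$

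It remains to estimate $\Gamma_\pi$. In the next two statements $\omega$ has the normal law $N(\omega_0,\sigma^2I)$, and $\|\cdot\|_2$ is the $L_2$-norm with respect to $\omega$. We write $\hat\theta(\eta)=\int e^{i\eta^T\xi}\theta(d\xi)$. The letter $c$ denotes constants that depend only on the exponents involved.

LEMMA 2.3. *Let $\lambda$ satisfy* (F$_\alpha$) *with $\alpha>0$, and let $0\le\theta\le\lambda$ have mass at most $M$. Then*

$$\|\hat\theta(\tau\omega)\|_2\le\min\{M,\ cM^{1/2}(\sigma\rho|\tau|)^{-\alpha/2}\}\qquad(\tau\ne0).\tag{2.3}$$

*If $\alpha\ge2$ and $0<\gamma<1$, then*

$$\|S(\theta,\omega,r)\|_2\le cM^{1-\gamma/\alpha}\Big(\frac r{\sigma\rho}\Big)^\gamma.\tag{2.4}$$

*If $\alpha>2$, then (2.4) also holds for $\gamma=1$, and in fact*

$$\|S^*(\theta,\omega)\|_2\le\frac{cM^{1-1/\alpha}}{\sigma\rho}.\tag{2.5}$$

PROOF. By scaling, let $\sigma=\rho=1$. The characteristic function of $\omega$ gives

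$$E|\hat\theta(\tau\omega)|^2\le\iint e^{-\tau^2\|\xi-\zeta\|^2/2}\,\theta(d\zeta)\,\theta(d\xi).$$

By (F$_\alpha$), the inner integral is at most $\int_0^\infty(\sqrt{2u}/|\tau|)^\alpha e^{-u}du$. Together with $|\hat\theta|\le M$, this proves (2.3).

Next,

$$\mathbf 1_{[-r,r]}(u)\le e^{1/2}e^{-u^2/(2r^2)}=r\sqrt{\frac e{2\pi}}\int e^{i\tau u}e^{-r^2\tau^2/2}\,d\tau.$$

This yields Esseen's concentration inequality in the form

$$S(\theta,\omega,r)\le r\int|\hat\theta(\tau\omega)|\,e^{-r^2\tau^2/2}\,d\tau.$$

For $\gamma\le\alpha/2$, a weighted geometric mean bounds the minimum in (2.3) by $cM^{1-\gamma/\alpha}|\tau|^{-\gamma}$. Minkowski's inequality then gives (2.4) for $\gamma<1$. For $\alpha>2$, use $S^*\le\int|\hat\theta(\tau\omega)|d\tau$ and integrate (2.3), taking the first bound for $|\tau|\le M^{-1/\alpha}$ and the second elsewhere. $\square$

The useful feature of (2.4) is the power of $M$. In a fixed direction, a small part of $\lambda$ can fill a whole slab, but in most directions it cannot. Put $\beta=p\alpha/(p+\alpha)$ and $\bar\beta=\min\{1,\beta\}$, and note that $\beta>1$ exactly when $p>\alpha/(\alpha-1)$. We consider the two ranges

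$$\alpha>2,\quad p>\frac\alpha{\alpha-1}\qquad\text{or}\qquad\alpha\ge2,\quad 1\le p<\frac\alpha{\alpha-1}.\tag{2.6}$$

PROPOSITION 2.4. *Suppose* (F$_\alpha$) *and (2.6). Let $\lambda'$ be arbitrary, and let $\pi$ be a coupling with $\int\|\xi-\xi'\|^pd\pi\le w^p$. Then*

$$\Big\|\frac{\Gamma_\pi(\omega)}{1+\|\omega\|/\sigma}\Big\|_2\le c\Big(\frac w\rho\Big)^{\bar\beta}.$$

PROOF. We may take $\sigma=\rho=1$ and $w>0$. Put $r_k=2^kw$ and sort the pairs by their displacement:

$$E_0=\{\|\xi-\xi'\|\le r_0\},\qquad E_k=\{r_{k-1}<\|\xi-\xi'\|\le r_k\}\quad(k\ge1).$$

Let $\theta_k$ be the first marginal of the restriction of $\pi$ to $E_k$. Then $\theta_k\le\lambda$, and by Markov's inequality its mass is at most $M_k=2^{p(1-k)}$.

If a pair in $E_k$ crosses the level $t$, then $|\omega^T\xi-t|\le\|\omega\|r_k$. This interval is covered by at most $1+\|\omega\|$ intervals of length $2r_k$. Therefore

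$$\Gamma_\pi(\omega)\le(1+\|\omega\|)\sum_{k\ge0}S(\theta_k,\omega,r_k).$$

Since $\gamma-p(1-\gamma/\alpha)=p(\gamma/\beta-1)$, Lemma 2.3 gives

$$\|S(\theta_k,\omega,r_k)\|_2\le c\min\{2^{-kp},\ w^\gamma\,2^{kp(\gamma/\beta-1)}\}.\tag{2.7}$$

In the first range of (2.6), take $\gamma=1<\beta$. The second bounds in (2.7) form a geometric series with sum at most $cw$.

In the second range, take $\gamma=(1+\beta)/2\in(\beta,1)$. Since $\Gamma_\pi\le1$, we may assume $w<1$. Use the second bound in (2.7) when $2^{kp}\le w^{-\beta}$, and the first bound otherwise. Both geometric sums are at most $cw^\beta$. $\square$

We can now state the main result.

THEOREM 2.5. *Suppose* (A1)–(A3), (F$_\alpha$) *and (2.6). Let $B$ be given by (1.4), and let $\lambda'$ be any law not depending on $G$. Then*

$$E\,\Delta(\mu,\nu)\le K\Big(\frac{\mathbf W_p(\lambda,\lambda')}{\rho}\Big)^{\bar\beta},\qquad K=c(\alpha,p)\,N\operatorname{diam}D\,\Big(\sqrt d+\frac{\|B_0\|}\sigma\Big).\tag{2.8}$$

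*In particular, the exponent is $1$ for $p=2$, $\alpha>2$, and it is $\alpha/(\alpha+1)$ for $p=1$, $\alpha\ge2$.*

*For $\delta\in(0,1)$, let $e_\delta$ be the bound in (2.8) divided by $\delta$. With probability at least $1-\delta$, the following holds simultaneously for all $g,A,C$. If $\psi(\mu)$ is bounded, $x_*\in\psi(\mu)$, and $Q_\mu$ is strongly convex with constant $\kappa$ on a ball about $Ax_*$ of radius greater than $e_\delta/\kappa$, then $\psi(\nu)\neq\emptyset$ and*

$$\sup_{x\in\psi(\nu)}\|Ax-Ax_*\|\le e_\delta/\kappa.$$

*If in addition $g$ is linear and $C$ is polyhedral, then $d_H(\psi(\mu),\psi(\nu))\le\hat Le_\delta/\kappa$.*

PROOF. Let $\pi$ be an optimal coupling. Each $B^Ta_j$ has law $N(B_0^Ta_j,\sigma^2I)$. By Proposition 2.4 and the Cauchy–Schwarz inequality,

$$E\,\Gamma_\pi(B^Ta_j)\le c\Big(1+\sqrt d+\frac{\|B_0\|}\sigma\Big)\Big(\frac{\mathbf W_p(\lambda,\lambda')}\rho\Big)^{\bar\beta}.\tag{2.9}$$

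Now (2.1) gives (2.8). By Markov's inequality, $\Delta\le e_\delta$ with probability at least $1-\delta$. This event does not involve $g,A,C$, and Proposition 2.2 applies on it. $\square$

Deterministic rows may be kept deterministic. A constant shift of $z$ does not affect $\Delta$. If zero rows of $B_0$ are left unperturbed, each $B^Ta_j$ either vanishes or is a multiple of a normal vector of the kind just used, so the proof is unchanged. The randomness can also be placed elsewhere.

COROLLARY 2.6. *Suppose* (A3), (F$_\alpha$) *and (2.6).*

(a) *Let $d=s$, $B=I$, and $W=W_0+\sigma G$. There is a random variable $Z$ such that $\Delta(\mu,\nu)\le Z\operatorname{diam}D$ whenever $W$ and $q$ satisfy* (A1), (A2), *and $EZ\le K'\,\mathbf W_p(\mu,\nu)^{\bar\beta}$ with $K'$ independent of $\nu$.*

(b) *Let $\lambda$ be invariant under orthogonal maps. Fix any $B$ and any $W,q$ satisfying* (A1), (A2). *Let $\nu$ be the image of $\lambda'$ under $BU$, where $U$ is a uniformly distributed orthogonal matrix. Then (2.8) holds with $K=c(\alpha,p)\,N\sqrt d\operatorname{diam}D$.*

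PROOF. By scale invariance, (2.9) with $B_0=0$ bounds the mean of $\Gamma_\pi$ over the unit sphere.

For (a), let $Z$ be the sum of $\Gamma_\pi(a)$ over the normals $a$ of all hyperplanes spanned by $s-1$ columns of $W$. The density of $W$ is at most a constant times that of a matrix with independent $N(0,2\sigma^2)$ entries. For the latter matrix, each normal direction is uniformly distributed.

For (b), couple by $(U\xi,U\xi')$, whose first marginal is still $\lambda$. The terms in (2.1) become $\Gamma_\pi(U^TB^Ta_j)$, and these directions are uniformly distributed. $\square$

Part (b) covers normal laws and $t$-distributions with finite mean. For these, with $d\ge3$, one random rotation of any scenario set gives the Lipschitz estimate in $\mathbf W_2$ for each fixed problem.

We turn to sharpness. For $1<p\le2$, Theorem 2.5 gives a Lipschitz estimate as soon as $\alpha>p/(p-1)$. Up to the endpoint, this is necessary for every individual law $\lambda$.

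PROPOSITION 2.7. *Suppose* (A1)–(A3) *and (1.4). Let $D$ have more than one point, and let $p>1$. If $E\Delta(\mu,\nu)\le K\,\mathbf W_p(\lambda,\lambda')$ for some $K$ and all $\lambda'$, then $\lambda$ satisfies* (F$_\alpha$) *with $\alpha=p/(p-1)$.*

PROOF. Take a ball of radius $r$ and mass $M$, and two distinct points $\xi_1,\xi_2$ in it. Let $\lambda_i$ arise by moving the mass of the ball to $\xi_i$, and let $\nu_i$ be its image under $B$. Then $\mathbf W_p(\lambda,\lambda_i)\le2rM^{1/p}$ and

$$Q_{\nu_1}(\chi)-Q_{\nu_2}(\chi)=M[h(B\xi_1-\chi)-h(B\xi_2-\chi)].$$

Put $e=B(\xi_1-\xi_2)$. If $\nabla h(v+e)=\nabla h(v)$ almost everywhere, then $e^T\nabla h(v+ke)$ does not depend on $k\in\mathbb Z$. Letting $k\to\pm\infty$ gives $\max_De^Tu=\min_De^Tu$, an event of probability zero. Hence, almost surely, $\Delta(\nu_1,\nu_2)\ge c_DM$, where $c_D$ is the least distance between two vertices of $D$. The triangle inequality yields $c_DM\le4KrM^{1/p}$, which is the assertion. $\square$

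The next example shows that the conditions $d\ge3$ and $p>d/(d-1)$ are also necessary in the class of bounded densities. The failure occurs in the optimal solutions themselves.

EXAMPLE 2.8. Let $\lambda$ be uniform on the unit ball of $\mathbb R^d$. Take $s=1$, $h=|\cdot|$, $A=1$, $C=\mathbb R$ and $g$ linear. (Simple recourse with $s$ rows splits into $s$ such problems.) After rescaling, $B=\omega^T$ with $\|\omega\|=1$. We work on the event $\omega_1\ge1/2$, which has positive probability.

The distribution function $F$ of $\omega^T\xi$ does not depend on $\omega$. Let $L$ be its Lipschitz constant. Since $Q_\mu'=2F-1$, the function $Q_\mu$ is strongly convex on $[-3/4,3/4]$. For $|t|\le1/2$ and $g(x)=(1-2F(t))x$, we have $\psi(\mu)=\{t\}$.

Let $\lambda'$ be the law of $\xi+\phi(\xi)e_1$, where $\phi\ge0$ and $e_1$ is the first unit vector. The perturbed distribution function $\tilde F$ satisfies

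$$F(v)-\tilde F(v)\ge J(v):=\lambda\{v-\phi(\xi)/2<\omega^T\xi\le v\}.$$

Call $u>0$ *attained* if $J(t+u)>Lu$. In that case $\tilde F(t+u)<F(t)$, so every point of $\psi(\nu)$ exceeds $t+u$. Also $\Delta\ge2Lu$. Below, $c_1,c_2>0$ depend only on $d$.

(i) Let $t=0$, and let $\phi=r$ on $\{\|\xi\|\le r\}$ and $\phi=0$ elsewhere. Then $\mathbf W_p\le r^{1+d/p}$, and $J(v)\ge c_1r^d$ for $0\le v\le r/2$. So $u=c_2r^d$ is attained. No exponent above $pd/(p+d)$ is possible. In particular, there is no Lipschitz estimate if $d=1$ or $p<d/(d-1)$.

(ii) Let $d\ge2$, $p=d/(d-1)$ and $t=0$. Put $\phi=r2^{k(d-1)}$ on the shell $\{2^{-k}<\|\xi\|\le2^{1-k}\}$ for $k=1,\dots,n$, and $\phi=0$ elsewhere. Then $\mathbf W_p\le(2^dn)^{1/p}r$. A hyperplane within distance $2^{-n-1}$ of the origin meets the $k$th shell in area at least a constant times $2^{-k(d-1)}$. For $r$ small in terms of $n$, it follows that $J(v)\ge c_1nr$ on $[0,2^{-n-2}]$, and $u=c_2nr$ is attained. The ratio $u/\mathbf W_p$ grows at least like $n^{1/d}$.

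(iii) Let $d=2$. There is a closed null set $\mathcal K\subset\mathbb R^2$ containing, in every direction, a line that meets the disc $\{\|\xi\|\le1/2\}$. This is Besicovitch's construction [11, Chapters 10, 11]. A suitable affine image $E$ of the four-corner Cantor set projects onto $[-1,1]$ in the first coordinate, while almost all its projections are null. The union of the lines $y=ax+b$, $(a,b)\in E$, is then closed, and almost all its vertical sections are null. Add its mirror image in the diagonal and shrink.

Let $\phi=r\le1/4$ on the closed $r$-neighbourhood $\mathcal K_r$ of $\mathcal K$, and $\phi=0$ elsewhere. Then $\mathbf W_p\le r\lambda(\mathcal K_r)^{1/p}=o(r)$. Given $\omega$, choose $|t|\le1/2$ with $\{\omega^T\xi=t\}\subset\mathcal K$. Then $J(t+u)\ge c_1r$ for $0\le u\le r$, so $u=c_2r$ is attained. In the plane there is thus no Lipschitz estimate for any finite $p$. Here $g$ depends on $\omega$, as the uniformity in Theorem 2.5 permits.

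REMARK 2.9. The independence of $\lambda'$ from $G$ cannot be dropped. In any dimension, replacing $\mathcal K$ in (iii) by the single hyperplane $\{\omega^T\xi=0\}$ moves the solution by $c_2r$ at cost $\mathbf W_p=O(r^{1+1/p})$. For a prescribed sequence $\lambda_n'\ne\lambda$, however, (2.8) does give statements for Lebesgue almost every $B$. The ratios $\Delta(\mu,\nu_n)/\mathbf W_p(\lambda,\lambda_n')^{\bar\beta}$ have finite lower limit by Fatou's lemma, and they are $o(n^{1+\epsilon})$ for each $\epsilon>0$ by the Borel–Cantelli lemma.

**3. Strong convexity and differentiability properties.** Second-order sensitivity analysis, as in [5], calls for second derivatives of $Q_\mu$ as well as strong convexity. For almost all data, both hold under weak assumptions. We write $C^\gamma$ for the functions that are locally Hölder smooth of order $\gamma$.

THEOREM 3.1. *Suppose* (A3) *and* (F$_\alpha$) *with $\alpha>0$.*

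(a) *For almost every $s\times d$ matrix $B$, the distribution function $F_B$ of $B\xi$ belongs to $C^\gamma$ for all $\gamma\in(0,\alpha/2)$.*

(b) *Let $W$ satisfy* (A1). *For almost every $B$, we have $Q_\mu\in C^{1+\gamma}$ for all such $\gamma$ and all $q$ satisfying* (A2).

(c) *If $d=s$ and $B=I$, the conclusion of* (b) *holds for almost every $W$ satisfying* (A1).

*In particular, $Q_\mu$ is twice continuously differentiable in* (b) *and* (c) *if $\alpha>2$.*

PROOF. (a) Let $B$ be standard normal. Fix $\gamma<\alpha/2$ and $n\in\mathbb N$; constants $K$ will not depend on $k$ or $\eta$. Let $\theta_0$ be the restriction of $\lambda$ to the unit ball, and $\theta_k$ its restriction to $\{2^{k-1}<\|\xi\|\le2^k\}$. By (A3), $\theta_k$ has mass at most $K2^{-k}$. Put $l_k=n(1+2^k)$ and

$$f_k(x)=\theta_k\{\xi:x-B\xi\in[0,l_k]^s\}.$$

If $\|B\|\le n$ and $\|x\|\le n$, then $F_B(x)=\sum_kf_k(x)$. Each $f_k$ is an integrable convolution, and

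$$|\hat f_k(\eta)|\le|\hat\theta_k(B^T\eta)|\prod_{j=1}^s\min\{l_k,2/|\eta_j|\}.$$

The vector $B^T\eta$ has law $N(0,\|\eta\|^2I)$. So (2.3) gives

$$E|\hat\theta_k(B^T\eta)|\le K2^{-k/2}(1+\|\eta\|)^{-\alpha/2}.$$

With $\epsilon=(\alpha/2-\gamma)/s$ we obtain

$$E\int(1+\|\eta\|)^\gamma|\hat f_k(\eta)|\,d\eta\le K2^{-k/2}\Big(\int_{\mathbb R}\frac{\min\{l_k,2/|\tau|\}}{(1+|\tau|)^\epsilon}\,d\tau\Big)^s\le K2^{-k/2}(k+1)^s.$$

These bounds are summable. By Fourier inversion, $\sum_kf_k$ almost surely agrees almost everywhere with a function in $C^\gamma$. If $\|B\|\le n$, then $F_B$, being continuous from above, equals that function throughout $\{\|x\|<n\}$. Now let $n\to\infty$ and $\gamma\uparrow\alpha/2$ along sequences.

(b), (c) By the basis decomposition theorem [21], there are nonsingular $s\times s$ submatrices $W_i$ of $W$ such that the cones $W_i\mathbb R^s_+$ cover $\mathbb R^s$, have disjoint interiors, and $h(v)=u_i^Tv$ on the $i$th cone. Hence, for almost every $\chi$ (cf. formula (3.1) of [15]),

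$$\nabla Q_\mu(\chi)=-\sum_iu_i\,F_{-W_i^{-1}B}(-W_i^{-1}\chi).$$

It suffices that $-W_i^{-1}B$ avoids the null set from (a) for every nonsingular submatrix $W_i$. For fixed $W$ this excludes a null set of matrices $B$. For $B=I$ it excludes a null set of matrices $W$. $\square$

EXAMPLE 3.2. The order in Theorem 3.1 is best possible for every positive integer $\alpha$. The uniform law on the unit sphere of $\mathbb R^{\alpha+1}$ satisfies (F$_\alpha$). For every unit vector $\omega$, the probability $\lambda\{\omega^T\xi>1-u\}$ vanishes for $u\le0$ and has exact order $u^{\alpha/2}$ as $u\downarrow0$. So for $h=|\cdot|$ and $B\ne0$ we have $Q_\mu\notin C^{1+\gamma}$ when $\gamma>\alpha/2$. For $\alpha=2$ the marginals are uniform on intervals, and $Q_\mu\notin C^2$.

For strong convexity we use the following theorem of Schultz [17], which extends Theorem 3.4 of [15]. Suppose (A1), (A3), and that $W^Tu<q$ componentwise for some $u$. If $\mu$ has a density that is bounded below by a positive constant on a uniform neighbourhood of an open convex set, then $Q_\mu$ is strongly convex on that set.

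THEOREM 3.3. *Let $s\ge3$ and suppose* (A3). *Let the absolutely continuous part of $\mu$ have a density $\Theta$ that is positive almost everywhere on an open set $V$. Then, for almost every $W$ satisfying* (A1) *and every $q$ for which $W^Tu<q$ is solvable, $Q_\mu$ is strongly convex on each compact convex subset of $V$.*

PROOF. Fix a ball $U\subset V$ with rational centre and radius. Let $\lambda$ be the uniform law on $U$, which satisfies (F$_s$). Let $\theta_k$ be its restriction to $\{\Theta<1/k\}$. The measures $\theta_k$ decrease and their masses tend to zero. By (2.5) and homogeneity, $S^*(\theta_k,a)\downarrow0$ for almost every unit vector $a$. For almost every $W$, this holds for the normals of all hyperplanes spanned by $s-1$ columns, and for all the countably many balls $U$.

Fix such a $W$ and an admissible $q$. By (2.2) with $B=I$, the Lipschitz constants of $\nabla Q_{\theta_k}$ tend to zero. By the theorem just quoted, $Q_\lambda$ is strongly convex on the concentric open ball $U'$ of half the radius. Hence $Q_\lambda-Q_{\theta_k}$ is strongly convex on $U'$ for some $k$.

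With $c_k=\operatorname{vol}(U)/k$ we have $\mu\ge c_k(\lambda-\theta_k)$, so $Q_\mu-c_k(Q_\lambda-Q_{\theta_k})$ is convex. Thus $Q_\mu$ is strongly convex on $U'$. A compact convex subset of $V$ is covered by finitely many such balls. Since convexity is a local property, the smallest of their constants serves for the whole set. $\square$

For $s\ge3$, Theorems 3.1 and 3.3 together show that any bounded, almost everywhere positive density gives a continuous positive definite Hessian, for almost all $W$ and all strictly dual feasible $q$. Theorem 3.3 fails for two rows.

EXAMPLE 3.4. Let $\mathcal K$ be as in Example 2.8(iii). Let $\mu$ have a density proportional to $\operatorname{dist}(z,\mathcal K)$ on the unit disc and zero outside. It is continuous and positive almost everywhere in the open disc. Take $W=(H,-H)$ with any nonsingular $H$, and $q=(1,1,1,1)^T$. Then

$$Q_\mu(\chi)=\sum_{j=1}^2\int|b_j^T(z-\chi)|\,\mu(dz),$$

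where $b_1^T,b_2^T$ are the rows of $H^{-1}$. Some line $\{b_1^Tz=t\}\subset\mathcal K$ passes through a point $\chi_0$ with $\|\chi_0\|\le1/2$, and $\mu\{|b_1^Tz-t|\le u\}=O(u^2)$. Along the line through $\chi_0$ orthogonal to $b_2$, the derivative of $Q_\mu$ therefore changes by $O(u^2)$ over a distance $u$ from $\chi_0$. So for no $H$ is $Q_\mu$ strongly convex on the disc of radius $3/4$.

**4. Multistage and mixed-integer models.** Proposition 2.4 is useful whenever the kinks or jumps of the integrand have finitely many directions. We give two further cases.

Consider first the stagewise independent model defined, for $t=T,\dots,1$, by

$$h_t(v)=\min\{q_t^Ty+Q_{t+1}(A_ty):y\in Y_t,\ W_ty=v\},\qquad Q_t(\chi)=\int h_t(B_t\xi-\chi)\,\lambda_t(d\xi),\tag{4.1}$$

with $A_T=0$ and $Q_{T+1}=0$. The problem at stage $0$ is $\min\{g(y)+Q_1(A_0y):y\in Y_0\}$, with $Y_0$ nonempty, compact and convex. For $t\ge1$ we assume:

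(A4) $Y_t$ is a polyhedron, $W_tY_t$ is the whole space, $A_tY_t$ is bounded, and $q_t^Ty$ is bounded below on each set $\{y\in Y_t:W_ty=v\}$.

The minima in (4.1) are then attained. Primes denote the same objects for laws $\lambda_t'$.

THEOREM 4.1. *Suppose* (A3) *and* (A4). *Let each $\lambda_t$ satisfy* (F$_\alpha$) *with $\alpha>2$, let $p>\alpha/(\alpha-1)$, and let each $B_t$ be of the form (1.4). For $\delta\in(0,1)$ and $\kappa>0$ there is a constant $L$ such that, for any fixed laws $\lambda'_t$, the following holds with probability at least $1-\delta$. If $Q_{t+1}$ is strongly convex with constant $\kappa$ on $A_tY_t$ for all $t<T$, then*

$$\|A_ty-A_ty'\|\le L\sum_{r>t}\mathbf W_p(\lambda_r,\lambda_r')$$

*for every $t$, every right-hand side $v$, and all optimal solutions $y,y'$ of the original and the perturbed problem at stage $t$.*

PROOF. Fix a stage $t\ge1$ and drop its index, writing $Q$ for $Q_{t+1}$. Choose finitely many hyperplanes that cover all images $WF$ of faces $F$ of $Y$ which are not full-dimensional. They do not depend on the laws or on the matrices $B_r$.

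We first describe the multipliers. The function

$$\ell(w,v)=\min\{(q+A^Tw)^Ty:y\in Y,\ Wy=v\}$$

is finite, concave in $w$ and convex in $v$. Let $v$ lie in a cell. A minimizer lies in the relative interior of a face $F$, and $WF$ is full-dimensional. For $u\in\partial_v\ell(w,v)$, the vector $q+A^Tw-W^Tu$ is orthogonal to $F-F$. Hence $u=R_F^T(q+A^Tw)$, where $R_F$ is a fixed right inverse of $W$ with range in the span of $F-F$.

So $u(w,v)=\nabla_v\ell(w,v)$ exists and is selected from finitely many affine functions of $w$. It is continuous, because gradients of convex functions converge under pointwise convergence. It is therefore constant in $v$ on each cell. Moreover, for some $K$, it is $K$-Lipschitzian in $w$ and $\|u(w,v)\|\le K(1+\|w\|)$.

Now let $y$ be optimal in (4.1) and $u\in\partial h(v)$. There is $w\in\partial Q(Ay)$ such that

$$(q+A^Tw-W^Tu)^T(\tilde y-y)\ge0\quad\text{for all }\tilde y\in Y.\tag{4.2}$$

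Thus $u=u(w,v)$ when $v$ lies in a cell. By backward induction, all $h_t,Q_t,h_t',Q_t'$ have Lipschitz constants that are bounded independently of the laws and the matrices $B_r$.

Suppose that $\nabla Q$ is $\Lambda$-Lipschitzian. Then $w=\nabla Q(Ay)$, so $h$ is differentiable on the cells. For $v,\tilde v$ in one cell, add the two inequalities (4.2) and use cocoercivity of $\nabla Q$:

$$\Lambda^{-1}\|w-\tilde w\|^2\le(w-\tilde w)^TA(y-\tilde y)\le(u-\tilde u)^T(v-\tilde v)\le K\|w-\tilde w\|\,\|v-\tilde v\|.$$

Hence $\nabla h$ is $K^2\Lambda$-Lipschitzian on each cell, and Lemma 2.1 applies to $h$.

Suppose also that $Q$ is strongly convex on $AY$ and that $Q-Q'$ is $\Delta$-Lipschitzian. As in Proposition 2.2,

$$\|Ay-Ay'\|\le\Delta/\kappa.\tag{4.3}$$

Every $w'\in\partial Q'(Ay')$ lies within $\Delta$ of $\nabla Q(Ay')$, so $\|w-w'\|\le(1+\Lambda/\kappa)\Delta$. Consequently $h-h'$ has the Lipschitz constant $K(1+\Lambda/\kappa)\Delta$.

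Finally, let $\pi_t$ be optimal couplings. By (2.5), (2.9) and Markov's inequality, there is $K_1$, independent of the $\lambda_t'$, such that with probability at least $1-\delta$

$$\|B_t\|\le K_1,\qquad S^*(\lambda_t,B_t^Ta)\le K_1,\qquad\Gamma_{\pi_t}(B_t^Ta)\le K_1\mathbf W_p(\lambda_t,\lambda_t')$$

for all $t$ and all unit normals $a$ of the hyperplanes of stage $t$. On this event, (2.2) shows by backward induction that all $\nabla Q_t$ have a common deterministic Lipschitz constant $\Lambda$. Let $\Delta_t$ be the Lipschitz constant of $Q_t-Q_t'$. Change first $\lambda_t$, using (2.1), and then $h_t$. This gives

$$\Delta_t\le K_2\,\mathbf W_p(\lambda_t,\lambda_t')+K(1+\Lambda/\kappa)\,\Delta_{t+1},\qquad\Delta_{T+1}=0,$$

with a deterministic $K_2$. The assertion follows from this recursion and (4.3), which holds at stage $0$ as well. $\square$

For probabilistic constraints and mixed-integer recourse the integrands are discontinuous, and stability is usually expressed through discrepancies (see, e.g., [18]). Let

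$$\Phi(v)=\inf\{q^Ty+\tilde q^T\tilde y:Wy+\tilde W\tilde y=v,\ y\ge0,\ \tilde y\in\mathbb Z_+^k\}.$$

In place of (A1) and (A2), assume that $W,\tilde W$ are rational and $\Phi$ is finite on $\mathbb R^s$. By a theorem of Blair and Jeroslow [2], there are constants $c_1,c_2$ with

$$|\Phi(v)-\Phi(v')|\le c_1\|v-v'\|+c_2\quad\text{for all }v,v'.\tag{4.4}$$

Let $Q^\Phi_\mu$ be defined by (1.2) with $\Phi$ in place of $h$.

THEOREM 4.2. *Suppose* (A3), *(1.4), and* (F$_\alpha$) *with $\alpha>2$, and let $p>\alpha/(\alpha-1)$. There is $L$, independent of $\lambda'$, such that the distribution functions of $\mu$ and $\nu$ satisfy*

$$E\sup_x|F_\mu(x)-F_\nu(x)|\le L\,\mathbf W_p(\lambda,\lambda').$$

*If $\lambda$ has bounded support, a bound of the same form holds for $E\sup_\chi|Q^\Phi_\mu(\chi)-Q^\Phi_\nu(\chi)|$. It therefore holds for the optimal values of the mixed-integer programs, whenever these are finite.*

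PROOF. Let $\pi$ be optimal. The first supremum is at most the sum of $\Gamma_\pi$ over the rows of $B$, so (2.9) applies.

For the second, write the cone generated by the columns of $W$ as $\{v:a_j^Tv\ge0,\ j=1,\dots,N\}$. Scale the rational vectors $a_j\ne0$ so that each $a_j^T\tilde W$ is integral. The value function (1.3) is finite and Lipschitzian on this cone. Suppose that for each $j$ the closed interval between $a_j^Tv$ and $a_j^Tv'$ contains no integer. Then the same vectors $\tilde y$ are feasible for $v$ and $v'$, and so $|\Phi(v)-\Phi(v')|\le c_3\|v-v'\|$. In all other cases use (4.4).

Let $\lambda$ be supported in a ball of radius $R$. For fixed $\chi$, the values $a_j^T(B\xi-\chi)$ lie in an interval of length $2R\|B^Ta_j\|$. A pair that crosses an integer level crosses one within distance $1$ of that interval. Hence

$$\sup_\chi|Q^\Phi_\mu-Q^\Phi_\nu|\le(c_1+c_3)\|B\|\,\mathbf W_p(\lambda,\lambda')+c_2\sum_j\big(2R\|B^Ta_j\|+3\big)\Gamma_\pi(B^Ta_j).$$

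Proposition 2.4 and the Cauchy–Schwarz inequality complete the proof. $\square$

**References**

[1] Avikainen, R. (2009). On Irregular Functionals of SDEs and the Euler Scheme. *Finance Stoch.* **13** 381–401.

[2] Blair, C. E. and Jeroslow, R. G. (1977). The Value Function of a Mixed Integer Program: I. *Discrete Math.* **19** 121–138.

[3] Bobkov, S., Chistyakov, G. and Götze, F. (2023). *Concentration and Gaussian Approximation for Randomized Sums*. Springer, Cham.

[4] Claus, M. and Spürkel, K. (2018). Strong Convexity for Risk-Averse Two-Stage Models with Fixed Complete Linear Recourse. arXiv:1812.08109.

[5] Dentcheva, D. and Römisch, W. (2000). Differential Stability of Two-Stage Stochastic Programs. *SIAM J. Optim.* **11** 87–112.

[6] Dupačová, J., Gröwe-Kuska, N. and Römisch, W. (2003). Scenario Reduction in Stochastic Programming: An Approach Using Probability Metrics. *Math. Programming* **95** 493–511.

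[7] Falconer, K. J. (1980). Continuity Properties of $k$-Plane Integrals and Besicovitch Sets. *Math. Proc. Cambridge Philos. Soc.* **87** 221–226.

[8] Heitsch, H., Leövey, H. and Römisch, W. (2016). Are Quasi-Monte Carlo Algorithms Efficient for Two-Stage Stochastic Programs? *Comput. Optim. Appl.* **65** 567–603.

[9] Henrion, R. and Römisch, W. (2010). Lipschitz and Differentiability Properties of Quasi-Concave and Singular Normal Distribution Functions. *Ann. Oper. Res.* **177** 115–125.

[10] Mangasarian, O. L. and Shiau, T.-H. (1987). Lipschitz Continuity of Solutions of Linear Inequalities, Programs and Complementarity Problems. *SIAM J. Control Optim.* **25** 583–595.

[11] Mattila, P. (2015). *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, Cambridge.

[12] Oberlin, D. M. and Stein, E. M. (1982). Mapping Properties of the Radon Transform. *Indiana Univ. Math. J.* **31** 641–650.

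[13] Peres, Y. and Schlag, W. (2000). Smoothness of Projections, Bernoulli Convolutions, and the Dimension of Exceptions. *Duke Math. J.* **102** 193–251.

[14] Pflug, G. Ch. and Pichler, A. (2026). Approximation of Multistage Stochastic Processes. arXiv:2611.35763.

[15] Römisch, W. and Schultz, R. (1993). Stability of Solutions for Stochastic Programs with Complete Recourse. *Math. Oper. Res.* **18** 590–609.

[16] Römisch, W. and Schultz, R. (1996). Lipschitz Stability for Stochastic Programs with Complete Recourse. *SIAM J. Optim.* **6** 531–547.

[17] Schultz, R. (1994). Strong Convexity in Stochastic Programs with Complete Recourse. *J. Comput. Appl. Math.* **56** 3–22.

[18] Schultz, R. (1996). Rates of Convergence in Stochastic Programs with Complete Integer Recourse. *SIAM J. Optim.* **6** 1138–1152.

[19] Shapiro, A. (1994). Quantitative Stability in Stochastic Programming. *Math. Programming* **67** 99–108.

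[20] Spielman, D. A. and Teng, S.-H. (2004). Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time. *J. ACM* **51** 385–463.

[21] Walkup, D. W. and Wets, R. J.-B. (1969). Lifting Projections of Convex Polyhedra. *Pacific J. Math.* **28** 465–475.
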